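# $k$-SVD with Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra and Shah showed that gradient descent on $\|M-xx^\top\|_F^2$, with a step size that needs no knowledge of $M$, finds the leading singular pair from a random start. Their iteration count is proportional to $1/\Delta$, where $\Delta$ is the relative spectral gap. They obtained $1/\sqrt\Delta$ only near the solution and with $\Delta$ known, and left global acceleration open. We prove global acceleration for both their Nesterov and their Polyak iteration when the momentum is raised gradually. The schedule uses no spectral information, and $O(\Delta^{-1/2}\log(n/\epsilon))$ iterations suffice. The guarantee has a gap-free form, which also removes a factor $k$ from their bound for $k$-SVD. The resulting number of matrix-vector products matches the known lower bound. We also show that Polyak's iteration with constant momentum can fail with positive probability, and that a different step size repairs it.

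## 1 Introduction

**The task.** Let $M\in\mathbb R^{n\times n}$ be symmetric positive semi-definite of rank $d\ge1$. Write $\sigma_1\ge\dots\ge\sigma_n\ge0$ for its eigenvalues and $u_1,\dots,u_n$ for orthonormal eigenvectors. The $k$-SVD problem asks for the first $k$ pairs $(\sigma_i,u_i)$. A general matrix $N$ is handled through $M=NN^\top$. We put $\Delta=(\sigma_1-\sigma_2)/\sigma_1$.

**Some history.** Up to logarithms, the power method needs $1/\Delta$ products with $M$ and the Lanczos method needs $1/\sqrt\Delta$. Jedra and Shah [JS25] recovered the first rate by gradient descent on the nonconvex loss
$$g(x)=\tfrac14\|M-xx^\top\|_F^2,\qquad \nabla g(x)=\|x\|^2x-Mx,$$
with step size $1/(2\|x\|^2)$. Their main theorem gives accuracy $\epsilon$ after
$$c_1\Delta^{-1}\log\frac{e}{\Delta\epsilon}+c_2\log\big(e(\sigma_1+\sigma_1^{-1})\big)$$
iterations, where $c_1,c_2$ depend on the starting point.

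**Question of interest: is acceleration global?** The experiments in [JS25] suggest that adding momentum gives the Lanczos rate from a random start. Their accelerated theorem, however, requires a start within relative distance $O(\Delta^{3/2})$ of the solution and a momentum tuned to $\Delta$. Their global argument does not extend to momentum, because it rests on the angle to $u_1$ decreasing at every step.

| Gradient method | Start | Needs the gap | Iterations for $k=1$ |
|---|---|---|---|
| [JS25], Theorem 1 | global | no | $c_1(x_0)\,\Delta^{-1}$ |
| [JS25], Theorem 3 | within $O(\Delta^{3/2})$ | yes | $\Delta^{-1/2}$ |
| [AVV24], Riemannian | within $O(\Delta^{3/4})$ | yes | $\Delta^{-1/2}$ |
| This work | global | no | $\Delta^{-1/2}$ |

*Table 1. Comparison with earlier guarantees, omitting logarithms.*

**Summary of contributions.** We prove global convergence, with absolute constants, for every sufficiently gradual momentum schedule (Theorem 1). Two explicit schedules attain the accelerated rate without knowing the spectrum (Theorem 2). Deflation extends this to $k$-SVD with no assumption on the gaps (Theorem 3). Constant momentum can fail at the original step size (Proposition 1), but accelerates globally at a larger one (Theorem 4).

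**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 builds intuition and Section 5 proves Theorem 1. The appendices contain the remaining proofs.

## 2 Main Results

Throughout, $C$ and $c$ denote positive absolute constants whose values may change, and $O(\cdot)$ hides only such constants. Let $\theta_t$ be the angle between $x_t$ and $u_1$. We assume $u_1^\top x_0\ne0$ and choose the sign of $u_1$ so that $u_1^\top x_0>0$. Let $\Pi_\rho$ be the projector onto the span of the $u_i$ with $\sigma_i\le(1-\rho)\sigma_1$.

**Gradient descent with momentum.** Fix $\alpha\in[0,1]$, set $x_{-1}=x_0$, and iterate
$$y_t=x_t+\alpha\beta_t(x_t-x_{t-1}),\qquad x_{t+1}=x_t+\beta_t(x_t-x_{t-1})-\frac{\nabla g(y_t)}{2\|y_t\|^2}.\tag{1}$$
This is the momentum scheme of [JS25], with $\beta$ allowed to depend on $t$. Nesterov's method is $\alpha=1$ and Polyak's is $\alpha=0$.

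Write $\beta_t=1-\gamma_t$. For an integer $a\ge1$, call $(\gamma_t)$ an *$a$-ramp* if
$$\gamma_t=1\ \text{ for }t\le a,\qquad 0\le\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le\frac1a\ \text{ for all }t.$$
Define
$$\lambda_t(q)=\min\Big(\gamma_t,\frac q{\gamma_t}\Big),\qquad S_t(q)=\sum_{\tau=a}^{t-1}\lambda_\tau(q),\qquad L_0=1+\log\frac1{\cos\theta_0}+\Big|\log\frac{\|x_0\|}{\sqrt{\sigma_1}}\Big|.$$

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. If $(\gamma_t)$ is an $a$-ramp with $a\ge CL_0$, then (1) is well defined, and for all $t\ge a$ and $\rho\in(0,1]$:*

*(i) $\|\Pi_\rho x_t\|\le C\tan\theta_0\;e^{-cS_t(\rho)}\,\|x_t\|$;*

*(ii) $x_t^\top Mx_t\ge(1-\gamma_t^2)\,\sigma_1\|x_t\|^2$;*

*(iii) if $\Delta>0$, then $\|x_t-\sqrt{\sigma_1}u_1\|\le \dfrac{C\sqrt{\sigma_1}}{\cos\theta_0}\,e^{-cS_t(\Delta)}$.*

Taking $\gamma_t\equiv1$ gives plain gradient descent, with the bound $O(L_0+\Delta^{-1}\log\frac{2}{\epsilon\cos\theta_0})$ for relative error $\epsilon$. This already sharpens [JS25, Theorem 1]. Its proof gives a $c_1$ at least proportional to $\min(\cos^{-2}\theta_0,\sigma_1/\sigma_d)$, which can be of order $n$.

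For a random start we use
$$x_0=M\zeta/\sqrt{\zeta^\top M\zeta},\qquad\zeta\sim\mathcal N(0,I_n).\tag{2}$$
Both $\cos^2\theta_0$ and $\|x_0\|^2/\sigma_1$ lie between $(u_1^\top\zeta)^2/\|\zeta\|^2$ and $1$. With probability at least $1-\delta$ we have $|u_1^\top\zeta|\ge\delta/2$ and $\|\zeta\|^2\le2n/\delta$, and hence
$$L_0\le C\log(2n/\delta).\tag{3}$$
The unscaled start $x_0=M\zeta$ of [JS25] adds $\frac12|\log\sigma_1|$ to this bound.

**Acceleration without spectral information.** The *fixed schedule* is $\gamma_t=\min(1,a/t)$. The *adaptive schedule* decreases in the same way, but pauses when the iterates barely move. It sets $\gamma_t=1$ for $t\le a$ and, for $t\ge a$,
$$\gamma_{t+1}=\begin{cases}\gamma_t&\text{if }R_t\le e^{-c_\star t\gamma_t},\\ \frac t{t+1}\gamma_t&\text{otherwise,}\end{cases}\qquad R_t=\frac{\|x_{t+1}-x_t\|+\|x_t-x_{t-1}\|}{\|x_t\|}.$$
Here $c_\star=c/4$, with $c$ from Theorem 1.

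**Theorem 2.** *(a) Let $\epsilon\in(0,1)$, and use the fixed schedule with $a\ge C(L_0+\log(1/\epsilon))$. For every $\rho\in(0,1]$ and $t\ge3a/\sqrt\rho$, we have $\|\Pi_\rho x_t\|\le\epsilon\|x_t\|$. If $\Delta>0$ and $t\ge3a/\sqrt\Delta$, then $\|x_t-\sqrt{\sigma_1}u_1\|\le\epsilon\sqrt{\sigma_1}$.*

*(b) Let $\Delta>0$, and use the adaptive schedule with $a\ge CL_0$. Then, simultaneously for all $\epsilon\in(0,1)$,*
$$\|x_t-\sqrt{\sigma_1}u_1\|\le\epsilon\sqrt{\sigma_1}\qquad\text{whenever}\qquad t\ge\frac C{\sqrt\Delta}\Big(a+\log\frac1{\Delta\epsilon}\Big).$$

By (3), part (a) takes $O(\Delta^{-1/2}\log\frac{2n}{\epsilon\delta})$ iterations and needs only $n,\epsilon,\delta$ as inputs. Part (b) does not need $\epsilon$ either: a single run converges linearly at the accelerated rate.

**From one vector to $k$.** Let $M_1=M$. For $\ell=1,\dots,k$, run (1) on $M_\ell$ for $T$ steps, with the fixed schedule and a fresh start (2). Then set
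$$\hat u_\ell=\frac{x_T}{\|x_T\|},\qquad\hat\sigma_\ell=\hat u_\ell^\top M_\ell\hat u_\ell,\qquad M_{\ell+1}=(I-\hat u_\ell\hat u_\ell^\top)M_\ell(I-\hat u_\ell\hat u_\ell^\top).$$

**Theorem 3.** *Let $k\le d$, $\rho\in(0,1]$ and $\epsilon,\delta\in(0,1)$. Take $a\ge C\log\frac{2n}{\epsilon\delta}$ and $T\ge5a/\sqrt\rho$. With probability at least $1-\delta$, the $\hat u_\ell$ are orthonormal and every $j\le k$ satisfies*
$$|\hat\sigma_j-\sigma_j|\le\rho\sigma_j+\epsilon\sigma_1.$$
*On the same event, every $j\le k$ with $j<n$ and $\sigma_{j+1}\le(1-\rho)\sigma_j$ satisfies*
$$\Big\|\sum_{i\le j}\hat u_i\hat u_i^\top-\sum_{i\le j}u_iu_i^\top\Big\|\le\frac{\epsilon\sigma_1}{\sigma_j-\sigma_{j+1}}.$$

To compare with [JS25, Theorem 2], let $\rho$ be the smallest of the first $k$ relative gaps. After rescaling $\epsilon$, every vector is recovered to accuracy $\epsilon$ with $O(\rho^{-1/2}\log\frac{2n\sigma_1}{\sigma_k\rho\epsilon\delta})$ iterations per vector. Their bound per vector is $k\rho^{-1}$ times a similar logarithm. If only the leading subspace is wanted, Theorem 3 needs only the $k$-th gap.

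Simchowitz, El Alaoui and Recht [SER18] show that approximating this subspace requires $\Omega(k\rho^{-1/2}\log n)$ adaptive matrix-vector products, once $n$ exceeds a polynomial in $k$ and $1/\rho$. Their instances become positive semi-definite after a shift that changes the relative gap by a constant factor. The total $kT$ is therefore optimal up to a constant on those instances.

**Constant momentum.** No ramp is needed if the step size is matched to the momentum. Let $x_1=Mx_0/\|x_0\|^2$ and, for $t\ge1$,
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\frac{1+\beta}{\|x_t\|^2}\nabla g(x_t).\tag{4}$$

**Theorem 4.** *Let $\Delta>0$ and $\beta\in[0,1)$. Then (4) is well defined and $\theta_t\le\theta_0$ for all $t$. If $1-\beta\le\sqrt\Delta/7$, then*
$$\tan\theta_t\le2e^{-(1-\beta)t/4}\tan\theta_0 .$$

Here the accelerated rate requires tuning $\beta$ to $\Delta$. The norms $\|x_t\|$ may alternate, so $\sigma_1$ is read from the Rayleigh quotient.

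## 3 Related Work

**Methods from numerical linear algebra.** Square-root and gap-free rates are classical for Krylov methods [KW92, MM15], and we do not improve on those rates. The momentum power method [XHD+18] accelerates when its parameter is set from $\sigma_2$, and [APZ24] estimates that parameter during the run. These methods are built around a linear recurrence. In (1), the coefficients are driven by the iterate's own norm, which may oscillate. The plan behind Theorem 3, projection deflation combined with a gap-free one-vector guarantee, is due to Allen-Zhu and Li [AL16].

**Accelerated gradient methods.** The closest work is [JS25], which supplies the iteration and the link to Heron's method used in Lemma 1. Local acceleration is known on the Grassmann manifold [AVV24], through a locally convex reformulation [SCB24], and for factored low-rank problems [LL17]. Jin, Netrapalli and Jordan [JNJ18] treat general nonconvex functions by adding perturbations and negative-curvature steps. Wang and Abernethy [WA20] analyze randomly initialized heavy ball for phase retrieval. We know of no earlier global square-root guarantee for (1).

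**Schedules, cycles and conserved quantities.** Damping $a/t$ with large $a$ was studied for convex functions in [SBC16]. Cycles of the heavy ball method were exhibited in [LRP16]. Iteration (4) is rank-one alternating least squares with overrelaxation, whose local theory is in [ORU23]. Its Lyapunov function in Appendix D is modelled on the conserved quantities of the undamped Neumann and Garnier systems; see [Sur94] for the discrete Garnier system.

## 4 Building Intuition with a Rank-1 Matrix: Heron's Method as an Oscillator

Let $M=u_1u_1^\top$ and $\alpha=0$. On the line spanned by $u_1$, iteration (1) reads
$$x_{t+1}=\tfrac12\big(x_t+1/x_t\big)+\beta_t(x_t-x_{t-1}).$$
This is Heron's method with inertia. Near $x=1$ it is a damped linear oscillator. At larger amplitudes the nonlinearity can sustain the oscillation forever.

**Proposition 1.** *Let $M=u_1u_1^\top$, $\alpha=0$, and $x_{-1}=x_0=M\zeta$ with $\zeta\sim\mathcal N(0,I_n)$. For every constant momentum $\beta<1$ sufficiently close to $1$, iteration (1) converges to a cycle of period nine with positive probability.*

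The proof is in Appendix E. The example suggests keeping the amplitude small compared with the damping $\gamma_t$.

For a general matrix, each eigendirection contributes one more oscillator. Those with frequency well below $\gamma_t$ are overdamped and move too slowly to disturb the norm. A gradual ramp ensures that each of the others has almost died out before it leaves that regime. The next section makes this precise.

## 5 Convergence Analysis for a General Matrix: Establishing Theorem 1

The iteration commutes with the rescaling $(M,x)\mapsto(M/\sigma_1,x/\sqrt{\sigma_1})$, so we assume $\sigma_1=1$. Put $A=(I-M)/2$, with eigenvalues $q_i=(1-\sigma_i)/2\in[0,\frac12]$. A dot denotes a backward difference, as in $\dot x_t=x_t-x_{t-1}$. We use the coordinates
$$s_t=u_1^\top x_t,\qquad w_t=x_t/s_t,\qquad w_{i,t}=u_i^\top w_t,\qquad z_t=\log\|x_t\|.$$
When $s_t>0$ we have $\|w_t\|=1/\cos\theta_t\ge1$. Define the energies
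$$J_{0,t}=\dot z_t^2+z_t^2,\qquad J_{i,t}=\dot w_{i,t}^2+q_iw_{i,t}^2\quad(i\ge1),\qquad\mathcal E_t=J_{0,t}+\|w_t\|^{-2}\sum_{i\ge1}J_{i,t}.$$
The three lemmas below are proved in Appendix A.

**Step 1. The initial phase.** The first $a$ steps have no momentum.

**Lemma 1.** *For each $\varepsilon_0\in(0,1)$ there is $C(\varepsilon_0)$ such that $a\ge C(\varepsilon_0)L_0$ implies $s_t>0$ for $t\le a$, and*
$$J_{0,a}\le\varepsilon_0^2/80,\qquad J_{i,a}\le4q_iw_{i,0}^2e^{-q_ia/5}\quad(i\ge1).$$
*Moreover $\|w_t\|\le\|w_0\|$ for $t\le a$, and $|\dot w_{i,a}|\le\sqrt{q_i}\,|w_{i,a}|$ whenever $q_i\le1/16$.*

**Step 2. Reduction to scalar oscillators.** Small energy nearly decouples the coordinates, even when $x_t$ is almost orthogonal to $u_1$.

**Lemma 2.** *Suppose $s_{t-1},s_t>0$ and $\mathcal E_t$ is below a small absolute constant. Then $\frac12\le\|y_t\|\le2$, $u_1^\top y_t\ge s_t/2$, $s_{t+1}>0$, and*
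$$\dot w_{i,t+1}=\beta_t(1-\alpha q_i)\dot w_{i,t}-q_iw_{i,t}+\xi_{i,t},\qquad|\xi_{i,t}|\le C\sqrt{\mathcal E_t}\,\big(|\dot w_{i,t}|+q_i|w_{i,t}|\big),$$
$$\dot z_{t+1}=\beta_t(1-\alpha)\dot z_t-z_t+\xi_{0,t},\qquad|\xi_{0,t}|\le C\mathcal E_t.$$

Thus the log-norm is an oscillator of the same type, with $q=1$. One Lyapunov function handles all of them.

**Lemma 3.** *Let $(\gamma_t)$ be an $a$-ramp with $a\ge C$, and let $q\in(0,1]$. Put $J=v^2+qw^2$ and $D_t=\gamma_tv^2+\lambda_t(q)\,qw^2$. There are quadratic forms $W_t(w,v)$ with $J/8\le W_t\le5J$ such that, whenever*
$$v^+=\beta_t(1-\alpha q)v-qw+\xi,\qquad w^+=w+v^+,$$
*we have*
$$W_{t+1}(w^+,v^+)\le W_t(w,v)-D_t/200+C\xi^2/\gamma_t.$$

Since $\gamma_tq\le\lambda_t(q)\le\gamma_t$, we also have
$$D_t\ge\lambda_t(q)J\ge\gamma_tqJ,\qquad\gamma_t(|v|+q|w|)^2\le2D_t.\tag{5}$$
Write $W_{i,t},D_{i,t}$ for these quantities at $(q,w,v)=(q_i,w_{i,t},\dot w_{i,t})$, and $W_{0,t},D_{0,t}$ for their values at $(1,z_t,\dot z_t)$.

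**Step 3. The energy stays below the damping.** Fix an absolute constant $\varepsilon_0$, small in terms of the constants in Lemmas 2 and 3. Then take $a/L_0$ large in terms of $\varepsilon_0$. Put $c_0=1/2000$, and call $i\ge1$ *slow at time $t$* if $q_i\le\varepsilon_0^2\gamma_t^2/8$.

We prove by induction on $t\ge a$ that $s_{t-1},s_t>0$ and:

- (A) $W_{i,t}\le20q_iw_{i,0}^2\exp\big(-c_0(q_ia+S_t(q_i))\big)$ whenever $q_i>0$;
- (B) $|\dot w_{i,t}|\le\sqrt{q_i}\,|w_{i,t}|$ whenever $i$ is slow at time $t$;
- (C) $W_{0,t}\le\varepsilon_0^2\gamma_t^2/16$.

Lemma 1 gives the case $t=a$. Assume the claims at time $t$. We first show that
$$\mathcal E_t\le\varepsilon_0^2\gamma_t^2.\tag{6}$$

The ramp condition gives $\gamma_{\tau+1}^{-2}-\gamma_\tau^{-2}\le3/(a\gamma_\tau)$. Hence
$$\log(1+q\gamma_{\tau+1}^{-2})-\log(1+q\gamma_\tau^{-2})\le\frac3a\cdot\frac{q/\gamma_\tau}{1+q/\gamma_\tau^2}\le\frac3a\lambda_\tau(q).$$
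Summing from $\tau=a$ and using $\log(1+q)\le q$, we get
$$qa+S_t(q)\ge\frac a3\log(1+q/\gamma_t^2).$$
By (A), the indices that are not slow therefore contribute at most
$$160\|w_0\|^2\gamma_t^2\,(1+\varepsilon_0^2/8)^{1-c_0a/3}$$
to $\mathcal E_t$. Since $\|w_0\|\le e^{L_0}$, this is at most $\varepsilon_0^2\gamma_t^2/4$ when $a/L_0$ is large.

A slow index has $J_{i,t}\le2q_iw_{i,t}^2$ by (B), so the slow indices contribute at most $\varepsilon_0^2\gamma_t^2/4$. Finally, (C) gives $J_{0,t}\le\varepsilon_0^2\gamma_t^2/2$. This proves (6). Lemma 2 now applies and gives $s_{t+1}>0$.

*Claim (A).* By (5) and (6), $\xi_{i,t}^2/\gamma_t\le C\varepsilon_0^2D_{i,t}$. For small $\varepsilon_0$, Lemma 3 yields
$$W_{i,t+1}\le W_{i,t}-D_{i,t}/400\le(1-c_0\lambda_t(q_i))W_{i,t}.\tag{7}$$

*Claim (B).* An index that is slow at time $t+1$ is slow at time $t$, and then $3\sqrt{q_i}\le\gamma_t/2$. Lemma 2 gives
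$$|\dot w_{i,t+1}|\le(1-\gamma_t/2)|\dot w_{i,t}|+2q_i|w_{i,t}|\le\sqrt{q_i}\,(1-\sqrt{q_i})\,|w_{i,t}|.$$
In particular $|w_{i,t+1}|\ge(1-\sqrt{q_i})|w_{i,t}|$, and (B) follows.

*Claim (C).* Lemmas 2 and 3 give
$$W_{0,t+1}\le W_{0,t}-D_{0,t}/200+C\mathcal E_t^2/\gamma_t.\tag{8}$$
The right side is at most
$$(1-\gamma_t/1000)W_{0,t}+C\varepsilon_0^4\gamma_t^3\le(1-c_0\gamma_t)\,\varepsilon_0^2\gamma_t^2/16.$$
Since $\gamma_{t+1}^2\ge(1-2\gamma_t/a)\gamma_t^2$, this proves (C) and completes the induction.

**Step 4. Putting everything together.** Claim (A) gives
$$w_{i,t}^2\le160\,w_{i,0}^2\,e^{-c_0S_t(q_i)}.$$
This also holds when $q_i=0$, because such coordinates are constant. If $\sigma_i\le1-\rho$, then $S_t(q_i)\ge S_t(\rho)/2$, which proves (i). We also obtain $\|w_t\|\le13\|w_0\|$, and so
$$s_t\ge c\cos\theta_0\qquad(t\ge a-1).\tag{9}$$
Part (ii) follows from $1-x_t^\top Mx_t/\|x_t\|^2=2w_t^\top Aw_t/\|w_t\|^2\le2\mathcal E_t$.

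Now let $\Delta>0$, and put
$$\mathcal W_t=W_{0,t}+\sum_{i\ge2}\frac{W_{i,t}}{q_i},\qquad\mathcal D_t=D_{0,t}+\sum_{i\ge2}\frac{D_{i,t}}{q_i}.$$
By (5) and (6), $\mathcal E_t^2/\gamma_t\le\varepsilon_0^2\gamma_t\mathcal E_t\le\varepsilon_0^2\mathcal D_t$. Combining (7) and (8) gives
$$\mathcal W_{t+1}\le\mathcal W_t-\mathcal D_t/800\le(1-c\lambda_t(\Delta))\mathcal W_t.$$

Let $X_t=\|x_t-u_1\|+\|x_{t-1}-u_1\|$. For $\tau\in\{t-1,t\}$, (6) and (9) give
$$c\|x_\tau-u_1\|\le|z_\tau|+\|w_\tau-u_1\|\le C\|x_\tau-u_1\|/\cos\theta_0.$$
Therefore $cX_t^2\le\mathcal W_t\le CX_t^2/(\Delta\cos^2\theta_0)$. Also $\mathcal W_a\le C/\cos^2\theta_0$, by (A) and (C). For $a\le\tau\le t$ we conclude that
$$X_t\le\frac C{\cos\theta_0}e^{-cS_t(\Delta)},\qquad X_t\le\frac{C\,X_\tau}{\sqrt\Delta\cos\theta_0}.\tag{10}$$
The first inequality proves (iii). ∎

## 6 Conclusion

With gradually increasing momentum, the gradient method of Jedra and Shah computes $k$-SVD at the Lanczos rate from a random start, without knowledge of the spectrum. The absolute constants in Theorems 1–3 are large and have not been optimized, and the analysis assumes exact arithmetic. We leave open Nesterov's iteration with constant momentum from the first step, and a version that updates all $k$ columns together.

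## References

- [AL16] Z. Allen-Zhu, Y. Li. LazySVD: even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.
- [APZ24] C. Austin, S. Pollock, Y. Zhu. Dynamically accelerating the power iteration with momentum. arXiv:2403.09618.
- [AVV24] F. Alimisis, S. Vary, B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433.
- [DK70] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. 7, 1970.
- [JNJ18] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- [JS25] Y. Jedra, D. Shah. $k$-SVD with gradient descent. arXiv:2502.00320.
- [KW92] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13, 1992.
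- [LL17] H. Li, Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.
- [LRP16] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.
- [MM15] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
- [ORU23] I. Oseledets, M. Rakhuba, A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. Numer. Linear Algebra Appl. 30, 2023.
- [SBC16] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. JMLR 17, 2016.
- [SCB24] N. Shao, W. Chen, Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
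- [Sur94] Yu. Suris. A discrete-time Garnier system. Phys. Lett. A 189, 1994.
- [WA20] J.-K. Wang, J. Abernethy. Quickly finding a benign region via heavy ball momentum in non-convex optimization. arXiv:2010.01449.
- [XHD+18] P. Xu, B. He, C. De Sa, I. Mitliagkas, C. Ré. Accelerated stochastic power iteration. AISTATS, 2018.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

For $t<a$ we have $x_{t+1}=\frac12(I+M/\|x_t\|^2)x_t$. Hence $s_{t+1}>0$, and
$$w_{i,t+1}=\Big(1-\frac{2q_i}{1+\|x_t\|^2}\Big)w_{i,t},\qquad z_{t+1}=\log\cosh z_t-\chi_t,$$
where $\chi_t=\log(\|w_t\|/\|w_{t+1}\|)\ge0$. The $\chi_t$ sum to at most $\log\|w_0\|$. We have
$$|z_{t+1}|\le\max(\log\cosh z_t,\chi_t),\qquad\log\cosh z\le|z|-\tfrac12\min(|z|,1).\tag{11}$$
The second inequality holds because $z-\log\cosh z$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and exceeds $\frac12$ at $1$.

Bounding the maximum by the sum and telescoping gives
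$$\sum_{t<a}\min(|z_t|,1)\le2L_0.\tag{12}$$
So for $4L_0\le t\le a$, at least half of the times $\tau<t$ have $\|x_\tau\|\le e$. This gives
$$w_{i,t}^2\le w_{i,0}^2e^{-q_it/5}.\tag{13}$$
We also have $|\dot w_{i,a}|\le2q_i|w_{i,a-1}|$ and $(1-2q_i)|w_{i,a-1}|\le|w_{i,a}|\le|w_{i,a-1}|$. These give the claims on $J_{i,a}$ and $\dot w_{i,a}$.

It remains to bound $J_{0,a}$. Let $a/2\le t<a$ and $\eta>0$. Splitting the indices at $q_i=\eta$ and using (13),
$$1-e^{-2\chi_t}\le\frac{4\sum_iq_iw_{i,t}^2}{\|w_t\|^2}\le4\eta+2e^{2L_0-\eta a/10}.$$
Choose $\eta$ small and then $a/L_0$ large, so that $\chi_t\le\varepsilon_0/30$ on this range. By (12), for large $a/L_0$ some $t$ in the range has $|z_t|\le\varepsilon_0/30$. By (11) this bound persists up to time $a$. Thus $J_{0,a}\le5\varepsilon_0^2/900$. ∎

### A.2 Proof of Lemma 2

Write $\mu=\sqrt{\mathcal E_t}$ and $\beta=\beta_t$. We have $\|x_t\|=1+O(\mu)$ and $\|\dot w_t\|\le\mu\|w_t\|$. Therefore
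$$s_{t-1}/s_t=e^{-\dot z_t}\|w_t\|/\|w_{t-1}\|=1+O(\mu).$$
It follows that $\dot x_t=\dot s_tw_t+s_{t-1}\dot w_t$ has norm $O(\mu)$. Consequently $h:=\|y_t\|^{-2}=1+O(\mu)$ and $\bar s:=u_1^\top y_t=s_t(1+O(\mu))$.

Iteration (1) reads
$$\dot x_{t+1}=\beta\dot x_t+\tfrac{h-1}2\,y_t-hAy_t.\tag{14}$$
Since $Au_1=0$, its $u_1$ component gives $s_{t+1}=s_t(1+O(\mu))>0$.

Apply the linear map $x\mapsto x-(u_1^\top x)w_t$ to (14), and use $y_t=\bar sw_t+\alpha\beta s_{t-1}\dot w_t$. We obtain the exact identity
$$s_{t+1}\dot w_{t+1}=\beta s_{t-1}\Big(\big(1+\alpha\tfrac{h-1}2\big)I-\alpha hA\Big)\dot w_t-h\bar sAw_t.$$
Dividing by $s_{t+1}$ and taking the $u_i$ component proves the first recurrence.

For the second, note that $\|A^{1/2}x_t\|=O(\mu)$. Hence $\|A^{1/2}y_t\|=O(\mu)$ and $\|\dot x_{t+1}\|=O(\mu)$. Put $\phi(v)=x_t^\top v/\|x_t\|^2$, so that $\log\|x_t+v\|=z_t+\phi(v)+O(\|v\|^2)$. Up to errors $O(\mu^2)$, we get
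$$\dot z_t=\phi(\dot x_t),\qquad\dot z_{t+1}=\phi(\dot x_{t+1}),\qquad\tfrac{h-1}2=-z_t-\alpha\beta\dot z_t.$$
Apply $\phi$ to (14), using $\phi(y_t)=1+O(\mu)$ and $\phi(Ay_t)=O(\mu^2)$. This gives the second recurrence. ∎

### A.3 Proof of Lemma 3

Put $b_t=\beta_t(1-\alpha q)$, $\kappa_t=q/(1+b_t)$ and $\nu_t=\lambda_t(q)/16$. Define
$$W_t=E_t+\nu_t\Phi,\qquad E_t=v^2+2\kappa_tw(w-v),\qquad\Phi=w^2-(w-v)^2.$$
We drop the index $t$ where possible. Let $p=v-\kappa w$ and $\omega^2=\kappa(2-\kappa)\in[q/2,2q]$.

*Size of $W$.* We have $E=p^2+\omega^2w^2\in[J/4,4J]$. Since $\lambda\le\sqrt q$, also $|\nu\Phi|\le J/8$. Thus $J/8\le W\le5J$.

*An unforced step.* If $\xi=0$, then $w^+=(1-\kappa)w+bp$, while $w-v=(1-\kappa)w-p$. Direct expansion gives
$$E(w^+,v^+)-E(w,v)=-(1-b^2)p^2,$$
$$\Phi(w^+,v^+)-\Phi(w,v)=-2\omega^2w^2-2(1-\kappa)(1-b)wp+(1+b^2)p^2.$$
Because $\gamma\le1-b\le\gamma+q$, we have $\nu\le(1-b)/16$ and $\nu(1-b)\le q/8\le\omega^2/4$. Hence
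$$2\nu(1-b)|wp|\le(1-b)p^2/4+\nu\omega^2w^2.$$
So $W_t$ decreases by at least $\gamma p^2/2+\lambda qw^2/32$. This is at least $D/96$, since $D\le2\gamma p^2+3\lambda qw^2$.

*The forcing.* Let $B=|v|+(q+\lambda)|w|$. From $\gamma q\le\lambda$ and $\gamma\lambda\le q$ we get $\gamma B^2\le6D$. For any $v^+$,
$$W_t(w+v^+,v^+)=(1+\nu)(v^+)^2+2(\kappa+\nu)wv^++2\kappa w^2.\tag{15}$$
Adding $\xi$ to the unforced value of $v^+$ therefore increases (15) by at most
$$C(B|\xi|+\xi^2)\le D/400+C\xi^2/\gamma.$$

*Passing from $W_t$ to $W_{t+1}$.* The ramp condition gives $1\le\gamma_t/\gamma_{t+1}\le1+\gamma_t/a$. Thus
$$0\le\kappa_t-\kappa_{t+1}\le\gamma/a,\qquad|\nu_{t+1}-\nu_t|\le\nu\gamma/a.$$
The coefficient of $\kappa$ in (15) is $2(w^2+wv^+)\ge-(v^+)^2/2$. Updating the parameters therefore increases (15) by at most
$$\frac{C\gamma}a\big((v^+)^2+\lambda^2w^2\big)\le\frac Ca(D+\xi^2).$$
For large $a$, the last three estimates add up to the claimed inequality. ∎

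## B Proof of Theorem 2

**Part (a).** The fixed schedule is an $a$-ramp. Let $t_0=\lceil a/\sqrt\rho\rceil\le2a/\sqrt\rho$. For $\tau\ge t_0$ we have $\lambda_\tau(\rho)=a/\tau$. So $t\ge3a/\sqrt\rho$ gives $S_t(\rho)\ge a\log(t/t_0)\ge a/3$. Now apply Theorem 1.

**Part (b).** Assume $\sigma_1=1$ and put $\ell_t=t\gamma_t$ for $t\ge a$. This sequence starts at $a$, increases by $\gamma_t\le1$ at a pause, and is otherwise constant. Hence $1/\gamma_{t+1}-1/\gamma_t\le1/\ell_t\le1/a$. Every initial segment of the schedule thus extends to an $a$-ramp. By induction, the run is well defined and Theorem 1 applies to it.

Suppose $\gamma_t\le\sqrt\Delta/2$. Then $t\ge2a$, and for $t/2\le\tau<t$ we have $\gamma_t\le\gamma_\tau\le2\gamma_t\le\sqrt\Delta$. Therefore
$$S_t(\Delta)\ge\ell_t/3.\tag{16}$$
By (10), $R_t\le C(X_t+X_{t+1})\le Ce^{L_0-c\ell_t/3}$. This is at most $e^{-c_\star\ell_t}$ because $\ell_t\ge a\ge CL_0$, so the schedule pauses. A single decrease at most halves $\gamma_t$. It follows that $\gamma_t\ge\sqrt\Delta/4$ for all $t$.

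Now fix $t\ge2a/\sqrt\Delta$. If $\gamma_t\le\sqrt\Delta/2$, then (10) and (16) give $X_t\le Ce^{L_0-ct\sqrt\Delta/12}$.

Otherwise $\ell_t>t\sqrt\Delta/2\ge a$, so a pause has occurred. Let $\tau<t$ be the last one. Then $\ell_\tau\ge\ell_t-1$, and so $R_\tau\le Ce^{-c_\star t\sqrt\Delta/2}$.

By (14) at time $\tau$, the vector $\frac{h-1}2y_\tau-hAy_\tau$ has norm at most $CR_\tau$. Its $u_1$ component, together with Lemma 2 and (9), gives $|h-1|\le Ce^{L_0}R_\tau$. Hence also $\|Ay_\tau\|\le Ce^{L_0}R_\tau$. The component of $y_\tau$ orthogonal to $u_1$ has norm at most $2\|Ay_\tau\|/\Delta$, and $u_1^\top y_\tau>0$. Thus
$$\|y_\tau-u_1\|\le Ce^{L_0}R_\tau/\Delta.$$
The same bound holds for $X_\tau$, since $x_\tau$ and $x_{\tau-1}$ are within $CR_\tau$ of $y_\tau$. The second inequality in (10) now gives
$$X_t\le Ce^{2L_0}\Delta^{-3/2}e^{-c_\star t\sqrt\Delta/2}.$$
In both cases the stated number of iterations suffices. ∎

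## C Proof of Theorem 3

Write $\sigma_m(B)$ for the $m$-th largest eigenvalue of $B$. The iterates of run $\ell$ lie in the range of $M_\ell$, so the $\hat u_\ell$ are orthonormal. Thus $M_\ell$ is a compression of $M$ to a subspace of codimension $\ell-1$. By interlacing,
$$\sigma_m(M_\ell)\ge\sigma_{m+\ell-1},\qquad\|M_{\ell+1}\|\le\|M_\ell\|.$$
In particular $M_\ell\ne0$ for $\ell\le k$.

Let $\epsilon'=\epsilon/(8k)$ and $\Lambda_\ell=(1-\rho/2)\|M_\ell\|$. Apply Theorem 2(a) and (3) to each run, conditionally on the earlier runs, with parameters $\rho/2$, $\epsilon'$ and $\delta/k$. With probability at least $1-\delta$, for each $\ell$ there is a unit vector $\tilde u_\ell$ in the span of the eigenvectors of $M_\ell$ with eigenvalues above $\Lambda_\ell$, such that
$$\|\hat u_\ell\hat u_\ell^\top-\tilde u_\ell\tilde u_\ell^\top\|\le\epsilon'.$$
Let $\tilde M_{\ell+1}$ be the deflation of $M_\ell$ by $\tilde u_\ell$. Then $\|M_{\ell+1}-\tilde M_{\ell+1}\|\le2\epsilon'\sigma_1$.

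If $\sigma_m(M_\ell)\le\Lambda_\ell$, then $\tilde u_\ell$ lies in the span of the first $m-1$ eigenvectors of $M_\ell$. On that span $\tilde M_{\ell+1}$ has rank at most $m-2$, and on the orthogonal complement it equals $M_\ell$. Weyl's inequality gives
$$\sigma_m(M_\ell)\le\Lambda_\ell\quad\Longrightarrow\quad\sigma_{m-1}(M_{\ell+1})\le\sigma_m(M_\ell)+2\epsilon'\sigma_1.\tag{17}$$

**Singular values.** Theorem 1(ii) gives $\hat\sigma_j\ge(1-\rho)\|M_j\|\ge(1-\rho)\sigma_j$. For the upper bound, let $\ell\le j$ be the first index with $\sigma_{j-\ell+1}(M_\ell)>\Lambda_\ell$. One exists because $\ell=j$ qualifies. Applying (17) at the earlier indices,
$$\hat\sigma_j\le\|M_\ell\|\le\frac{\sigma_j+2k\epsilon'\sigma_1}{1-\rho/2}\le(1+\rho)\sigma_j+\epsilon\sigma_1.$$

**Subspaces.** Let $G=\sigma_j-\sigma_{j+1}\ge\rho\sigma_j$. We may assume $\epsilon\sigma_1<G$, since the claim is otherwise trivial. For $\ell\le j$ we have $\Lambda_\ell\ge\sigma_{j+1}+G/2$. Induction using (17) gives
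$$\sigma_{j-\ell+2}(M_\ell)\le\sigma_{j+1}+2(\ell-1)\epsilon'\sigma_1\le\sigma_{j+1}+G/4\qquad(\ell\le j+1).$$

Let $Q_\ell$ be the spectral projector of $M_\ell$ for the eigenvalues at least $\sigma_j$. By the last display and interlacing, it has rank $j-\ell+1$, and its range contains $\tilde u_\ell$ for $\ell\le j$. So $Q_\ell-\tilde u_\ell\tilde u_\ell^\top$ projects onto an invariant subspace of $\tilde M_{\ell+1}$ with eigenvalues at least $\sigma_j$. It has the same rank as $Q_{\ell+1}$.

We use the Davis–Kahan theorem [DK70] in the following form. Let $P,P'$ project onto invariant subspaces of symmetric matrices $B,B'$, with eigenvalues at least $\mu+\eta$ and at most $\mu$ respectively, where $\eta>0$. Then $\|P'P\|\le\|B-B'\|/\eta$. Taking $\eta=3G/4$ and using the equality of ranks,
$$\|Q_\ell-\tilde u_\ell\tilde u_\ell^\top-Q_{\ell+1}\|\le3\epsilon'\sigma_1/G.$$
Replace $\tilde u_\ell$ by $\hat u_\ell$ and sum over $\ell\le j$. Since $Q_1=\sum_{i\le j}u_iu_i^\top$ and $Q_{j+1}=0$, the total error is at most $4k\epsilon'\sigma_1/G$. ∎

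## D Proof of Theorem 4

Assume $\sigma_1=1$. Write $x_t=s_t(u_1+v_t)$ with $v_t\perp u_1$. On $u_1^\perp$ use the inner product $\langle v,v'\rangle_*=v^\top(I-M^2)^{-1}v'$, with norm $|\cdot|_*$. Put
$$m_t=s_ts_{t+1},\qquad c_t=\cos^2\theta_t,\qquad p_t=m_t(v_{t+1}-Mv_t),\qquad p_t'=m_t(v_t-Mv_{t+1}).$$
Iteration (4) is $x_{t+1}+\beta x_{t-1}=(1+\beta)Mx_t/\|x_t\|^2$. Multiplying by $s_t$ and separating components gives
$$m_t+\beta m_{t-1}=(1+\beta)c_t,\qquad p_t=-\beta p'_{t-1}.\tag{18}$$

**An exact Lyapunov function.** Define
$$Q_t=|v_{t+1}|_*^2+|v_t|_*^2-2\langle v_{t+1},Mv_t\rangle_*,\qquad V_t=(1-m_t)^2+m_t^2Q_t,\qquad F_t=1-V_t.$$
Completing the square in two ways, and using $1+\|v_t\|^2=1/c_t$, gives
$$F_t=c_t-\frac{(m_t-c_t)^2}{c_t}-|p_t|_*^2=c_{t+1}-\frac{(m_t-c_{t+1})^2}{c_{t+1}}-|p_t'|_*^2.\tag{19}$$
Let $K_t=c_t-F_{t-1}\ge0$. By (18) and (19), $c_t-F_t=\beta^2K_t$. Equivalently,
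$$F_t-F_{t-1}=(1-\beta^2)K_t.$$

The first step gives $m_0=c_0$ and $p_0=0$, so $F_0=c_0>0$. The vector $p_t$ is a polynomial in $x_t,x_{t+1}$, so the first expression in (19) is defined as soon as $s_t>0$. It satisfies $0<F_0\le F_t\le2m_t$, which forces $s_{t+1}>0$. By induction everything is well defined, and $c_t\ge F_t\ge c_0$. This proves $\theta_t\le\theta_0$.

**The rate.** Assume $1-\beta\le\sqrt\Delta/7$ and $\theta_0>0$. Since $K_t\le V_{t-1}$, we have $0<\beta^2V_{t-1}\le V_t\le V_{t-1}$.

Put $\Phi_t=m_t(|v_{t+1}|_*^2-|v_t|_*^2)$. Substituting $v_{t+1}=Mv_t+p_t/m_t$ and using (19) gives
$$\Phi_t=2\langle Mv_t,p_t\rangle_*+2+m_t-2m_t/c_t-F_t/m_t.$$
The same formula with $(p'_{t-1},m_{t-1},F_{t-1})$ in place of $(p_t,m_t,F_t)$ equals $-\Phi_{t-1}$. By (18), $F_t\ge F_{t-1}$ and convexity of $1/m$,
$$\frac{\Phi_t-\beta\Phi_{t-1}}{1+\beta}=c_t-\frac{F_t/m_t+\beta F_{t-1}/m_{t-1}}{1+\beta}\le c_t-\frac{F_{t-1}}{c_t}\le\frac{2K_t}{c_t}-V_{t-1}.$$

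Apply the inequality $\sqrt{1-\sigma^2}\,|x^2-y^2|\le x^2+y^2-2\sigma xy$ in each eigendirection. It gives
$$\sqrt\Delta\,|\Phi_t|\le m_tQ_t=2-m_t-F_t/m_t\le2-2\sqrt{F_t}\le2V_t.$$
So $\Psi_t=\Phi_t/V_t$ satisfies $(1-\beta)|\Psi_t|\le2/7$. Using $\beta\ge6/7$,
$$\Psi_t-\Psi_{t-1}=\frac{\Phi_t-\beta\Phi_{t-1}}{V_{t-1}}-(1-\beta)\Psi_{t-1}+\Big(1-\frac{V_t}{V_{t-1}}\Big)\Psi_t\le\frac{2(1+\beta)K_t}{c_tV_{t-1}}-1.$$
Finally, $F_t\le c_t$ and $c_t+V_{t-1}\ge1$, so
$$\log\frac{V_{t-1}F_t}{F_{t-1}V_t}\ge(1-\beta^2)K_t\Big(\frac1{V_{t-1}}+\frac1{F_t}\Big)\ge\frac{(1-\beta^2)K_t}{c_tV_{t-1}}\ge\frac{1-\beta}2\,(1+\Psi_t-\Psi_{t-1}).$$
Summing gives $\tan^2\theta_t\le V_t/F_t\le e^{2/7}e^{-(1-\beta)t/2}\tan^2\theta_0$. ∎

## E Proof of Proposition 1

**An undamped cycle.** At $\beta=1$ the scalar iteration is $x_{t+1}=f(x_t)-x_{t-1}$, with $f(x)=\frac32x+\frac1{2x}$. Start from $x_{-1}=x_0=x\in[5,5.1]$.

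Let $e_t$ and $o_t$ solve the linearized recurrence $y_{t+1}=f'(x_t)y_t-y_{t-1}$, with $e_{-1}=e_0=o_0=1$ and $o_{-1}=-1$. Then $e_t=dx_t/dx$. The table is computed row by row, and its intervals hold for all $x\in[5,5.1]$. In each row, the sign of $e_t$ shows that $x_t$ lies between its endpoint values, which bounds $f'(x_t)$.

| $t$ | $x_t$ at $x=5$ | $x_t$ at $x=5.1$ | $e_t$ | $o_t$ | $f'(x_t)$ |
|---|---|---|---|---|---|
| 0 | 5 | 5.1 | 1 | 1 | [1.480, 1.481] |
| 1 | 2.6000 | 2.6480 | [0.480, 0.481] | [2.480, 2.481] | [1.426, 1.429] |
| 2 | −0.9077 | −0.9391 | [−0.316, −0.312] | [2.536, 2.546] | [0.892, 0.934] |
| 3 | −4.5124 | −4.5891 | [−0.777, −0.758] | [−0.22, −0.10] | [1.475, 1.477] |
| 4 | −5.9717 | −6.0535 | [−0.836, −0.802] | [−2.88, −2.68] | [1.485, 1.487] |
| 5 | −4.5289 | −4.5738 | | | |

The difference $x_5-x_3$ changes sign, so it vanishes at some $x^\circ\in(5,5.1)$. By time reversibility, that orbit satisfies $x_{-1-t}=x_t=x_{8-t}$. It therefore has period nine.

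The two time reflections act on solutions of the linearized recurrence, and their product is the return map. In the basis $(e,o)$ the first is $\operatorname{diag}(1,-1)$. The second has trace zero, and the Wronskian identity $e_4o_5-e_5o_4=2$ shows that its first diagonal entry is $(e_4o_5-e_3o_4)/2$.

The table gives $e_5-e_3=f'(x_4)e_4-2e_3\in[0.27,0.37]$. Thus the linearized return map has determinant $1$ and trace
$$2+(e_5-e_3)\,o_4\in[0.93,1.28].$$
Its eigenvalues are non-real, have modulus one, and are not cube roots of unity.

**Adding damping.** By the implicit function theorem, for $\beta$ near $1$ the nine-step map has a fixed point within $O(1-\beta)$ of $(x^\circ,x^\circ)$. Each step has Jacobian determinant $\beta$, so the eigenvalues $\mu,\bar\mu$ at this point have modulus $\beta^{9/2}$.

The numbers $\mu^2$, $|\mu|^2$ and $\bar\mu^2$ stay away from $\mu$ as $\beta\to1$. A quadratic change of the local complex coordinate, with uniformly bounded coefficients, therefore removes all quadratic terms. The map becomes $\psi\mapsto\mu\psi+O(|\psi|^3)$, uniformly in $\beta$.

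For $\beta<1$, the basin of this fixed point thus contains a ball of radius $c\sqrt{1-\beta}$. When $\beta$ is close to $1$, that ball contains a neighborhood of $(x^\circ,x^\circ)$. The Gaussian start lands in this neighborhood with positive probability. ∎
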